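# A SHORT PROOF OF THE ROBINSON–SKOVGAARD BOUND FOR THE RELATIVE ERROR OF EMPIRICAL SADDLEPOINT TAIL APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

Robinson and Skovgaard (1998) bounded the relative change in a saddlepoint tail approximation when the cumulant generating function is replaced by its empirical version. Their bound holds for standardized deviations up to order $n^{\beta}$, $\beta<1/3$, outside an event of probability of order $\exp(-cn^{\alpha})$, for suitable $\alpha>0$. We give a short, self-contained proof for the full range of their exponents and in any fixed dimension. We assume that the moment generating function is finite near the origin, and that the statistic is a standardized function of the mean whose first two derivatives satisfy a local Lipschitz condition. One truncated Chernoff bound replaces their estimates for moments of all orders, and two integral identities replace the higher derivatives of the rate function.

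*Key words and phrases.* Empirical saddlepoint, moderate deviations, smooth functions of means, truncation.

## 1. Introduction

Let $\bar X$ be the mean of $n$ independent copies of a random vector $X$, and let $g(\bar X)$ be a standardized test statistic. Under regularity conditions, the tail probability $\mathrm P(g(\bar X)\ge a)$ has a saddlepoint approximation $Q(a)$ with relative error $O(1/n)$. It is computed from the cumulant generating function $K$ of $X$. When $K$ is unknown, its empirical version $\hat K$ gives an approximation $\hat Q(a)$, and one wants $\hat Q(a)/Q(a)$ to be close to 1 with very high probability.

Empirical saddlepoint approximations were proposed by Feuerverger (1989), and Jing, Feuerverger and Robinson (1994) bounded their relative error in probability. Robinson and Skovgaard (1998), cited below as RS, showed that the exceptional probability can be made exponentially small in a power of $n$. Their Theorem 1 treats the standardized mean and their Theorem 2 treats smooth functions of a multivariate mean. We know of no other proof of these theorems. The recent work of Niu, Huang, Ray Choudhury and Katsevich (2024) concerns a different comparison, between a resampling probability and its own saddlepoint approximation.

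The proof in RS bounds high moments of each empirical moment by combinatorial estimates of cumulants. It then controls the empirical moments of all orders simultaneously, sums a Taylor series, and passes to several dimensions by a polarization identity. Finally, it compares the true and empirical rate functions through their third derivatives.

Here we prove both theorems at once, with two simplifications. First, the derivatives of the empirical moment generating function are themselves sample means. After truncation, a single Chernoff bound controls them in any dimension. Second, the ingredients of $Q(a)$ can be written exactly in terms of one determinant and averages of one bilinear expression. The standardization of $g$ makes these equal to 1 at the origin, for the sample as well as for the population. The mean value theorem then gives the required cancellation.

The tools are classical. Truncation followed by an exponential Markov inequality is the method of Fuk and Nagaev (1971); see also Nagaev (1979) and Bakhshizadeh, Maleki and de la Peña (2020). The Lagrange equations for the saddlepoint appear in RS, following Jing and Robinson (1994), and our last step, through Mills' ratio, is that of RS. We use no result from these papers. Our subject is the comparison of $\hat Q$ with $Q$. The accuracy of $Q$ itself, and the comparison of the bootstrap with $\hat Q$ in Theorem 3 of RS, are separate results which we do not reprove.

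Section 2 states the theorems and derives them from two lemmas. The lemma locating the saddlepoints is proved in Section 3, and the probability bound is proved in Section 4.

## 2. Main results

### 2.1. Notation

Let $X,X_1,\dots,X_n$ be independent and identically distributed in $\mathbf R^d$, and assume throughout that $m(t)=\mathrm E\exp(t^TX)$ is finite near $t=0$. Put $K=\log m$, $\mu=K'(0)$ and $\Sigma=K''(0)$. We write $|\cdot|$ for the Euclidean norm and the associated operator norms.

The statistic is given by a real function $g(x;\nu,S)$, and primes on $g$ denote derivatives in $x$. We make two assumptions, for all $x,y,\nu$ near $\mu$ and all covariance matrices $S$ near $\Sigma$. The first is the standardization

$$
g(\nu;\nu,S)=0,\qquad g'(\nu;\nu,S)^T\,S\,g'(\nu;\nu,S)=1. \tag{2.1}
$$

The second is that $g$ is twice continuously differentiable in $x$ and, for some constant $L$,

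$$
\bigl|g^{(k)}(y;\nu,S)-g^{(k)}(x;\mu,\Sigma)\bigr|\le L\bigl(|y-x|+|\nu-\mu|+|S-\Sigma|\bigr),\qquad k=1,2. \tag{2.2}
$$

RS assume (2.1), together with three continuous derivatives in $x$ that are continuously differentiable in the two moments. This implies (2.2) by the mean value theorem.

Write $g(x)=g(x;\mu,\Sigma)$ and, for $a>0$, define

$$
\Lambda(x)=\sup_t\{t^Tx-K(t)\},\qquad H(a)=\inf\{\Lambda(x):g(x)=a\}.
$$

Let $x=x(a)$ attain the infimum, and let $t=t(a)$ attain the supremum for this $x$. With $\lambda=H'(a)$ and $w=\sqrt{2H(a)}$, set

$$
\psi=\frac{w}{\lambda}\,\Bigl[\det\{I-\lambda K''(t)g''(x)\}\;g'(x)^TK''(t)g'(x)\Bigr]^{-1/2}. \tag{2.3}
$$

The saddlepoint approximation, in the form due to Barndorff-Nielsen (1986), is

$$
Q(a)=1-\Phi(\sqrt n\,w^*),\qquad w^*=w-\frac{\log\psi}{nw}.
$$

We allow $\Sigma$ to be singular. Then $t(a)$ is not unique, but by the equality case of Hölder's inequality two choices differ by a vector $h$ with $h^TX$ almost surely constant. They therefore give the same $K''(t)$ and the same $Q(a)$.

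A hat denotes the same quantity computed from the empirical distribution. Thus $\hat m(t)=n^{-1}\sum_j\exp(t^TX_j)$, $\hat K=\log\hat m$, $\hat\mu=\hat K'(0)$, $\hat\Sigma=\hat K''(0)$ and $\hat g(x)=g(x;\hat\mu,\hat\Sigma)$, and these determine $\hat Q(a)$.

### 2.2. Univariate and multivariate results

Fix exponents satisfying

$$
0\le\beta<\tfrac13,\qquad 0<\delta\le1-3\beta,\qquad 0<\alpha<\min\{\tfrac16+\tfrac{\delta}{3},\,2\delta\}. \tag{2.4}
$$

**THEOREM 1.** *Let $d=1$, $\Sigma=\sigma^2>0$ and $g(x;\nu,S)=(x-\nu)/\sqrt S$. Under (2.4), for any positive $c$, $C$ and $\eta$ and all sufficiently large $n$,*

$$
\mathrm P\left(\frac{|\hat Q(a)-Q(a)|}{Q(a)}\le C(1+\sqrt n\,a)^3n^{-1+\delta}\ \text{ for all }0<a<\eta n^{\beta-1/2}\right)>1-\exp(-cn^\alpha). \tag{2.5}
$$

**THEOREM 2.** *The same conclusion holds for any fixed $d$ and any $g$ satisfying (2.1) and (2.2).*

The existence of $Q(a)$ and $\hat Q(a)$ is part of the event in (2.5). RS state these bounds for some $\eta>0$ and with a constant in front of the exponential, so the theorems above contain theirs.

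The function in Theorem 1 satisfies (2.1) and (2.2), and for it (2.3) reduces to the usual $\psi=w/\{t\sqrt{K''(t)}\}$. Hence only Theorem 2 needs proof.

Choose $\gamma$ with $\alpha<\gamma<\min\{\frac16+\frac\delta3,2\delta\}$, and put

$$
u=n^\gamma,\qquad \rho=\frac1u,\qquad \varepsilon_k=\sqrt{\frac un}+\frac{u^k}{n},\quad k=1,2,3.
$$

From now on $0<a<\eta n^{\beta-1/2}$ and $n$ is large. Since $\gamma<\frac16+\frac\delta3\le\frac12-\beta$, we have

$$
a=o(\rho),\qquad \varepsilon_2\to0,\qquad \rho\,\varepsilon_3\to0. \tag{2.6}
$$

All $O$ and $o$ terms are uniform in $a$, in the other variables over their stated ranges, and in the sample on the event $E_n$ of the following lemma.

**LEMMA 1.** *There are a constant $\kappa>0$ and events $E_n$ with $\mathrm P(E_n)\ge1-e^{-\kappa u}$ on which*

$$
\hat K^{(k)}(t)-K^{(k)}(t)=O(\varepsilon_k),\qquad |t|\le\rho,\quad k=1,2,3.
$$

Put $b(t)=g'(K'(t))$ and $B(t)=g''(K'(t))$, so that $b'=BK''$. On $|t|\le\rho$ the functions $K''$, $b$ and $B$ are bounded and Lipschitz, with constants independent of $n$. On $E_n$, Lemma 1 gives $\hat\mu-\mu=O(\varepsilon_2)$ and $\hat\Sigma-\Sigma=O(\varepsilon_2)$. Hence (2.1) applies to $\hat g$, and Lemma 1 and (2.2) give

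$$
|\hat K''(t)-K''(t)|+|\hat b(t)-b(t)|+|\hat B(t)-B(t)|=O(\varepsilon_2),\qquad |t|\le\rho. \tag{2.7}
$$

In particular, $\hat K''$, $\hat b$ and $\hat B$ are bounded there too.

**LEMMA 2.** *On $E_n$, the point $x(a)$ exists and is unique, $\lambda=H'(a)$ exists, and $t=t(a)$ can be chosen so that*

$$
x(a)=K'(t),\qquad t=\lambda b(t),\qquad g(K'(t))=a. \tag{2.8}
$$

*The same holds with hats. Moreover, $z=(t,\lambda)$ and $\hat z=(\hat t,\hat\lambda)$ satisfy*

$$
z=O(a),\qquad \hat z=O(a),\qquad \hat z-z=O(a\varepsilon_2).
$$

**PROOF OF THEOREM 2.** Since $\gamma>\alpha$, we have $\mathrm P(E_n)>1-\exp(-cn^\alpha)$ for large $n$. We work on $E_n$.

Call a quantity $U=U(a)$ *stable* if

$$
U=1+O(a)\qquad\text{and}\qquad \hat U-U=O(a\varepsilon_3).
$$

By (2.6), both $U$ and $\hat U$ then tend to 1. So products, quotients and square roots of stable quantities are stable. We show that $w/a$ and $\psi$ are stable.

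For $0\le r,s\le1$ and $|\tau|\le\rho$, let

$$
V_{r,s}(\tau)=b(r\tau)^TK''(s\tau)\,b(\tau).
$$

By (2.1), $V_{r,s}(0)=\hat V_{r,s}(0)=1$. The gradient of $V_{r,s}$ is a sum of products of values of $b$, $B$, $K''$ and $K'''$, with at most one factor $K'''$ in each product. Thus Lemma 1 and (2.7) give $V_{r,s}'=O(1)$ and $\hat V_{r,s}'-V_{r,s}'=O(\varepsilon_3)$. By the mean value theorem and Lemma 2, $V_{r,s}(t)=1+O(a)$ and

$$
\begin{aligned}
|\hat V_{r,s}(\hat t)-V_{r,s}(t)|&\le|(\hat V_{r,s}-V_{r,s})(\hat t)|+|V_{r,s}(\hat t)-V_{r,s}(t)|\\
&=O(\varepsilon_3|\hat t|)+O(|\hat t-t|)=O(a\varepsilon_3).
\end{aligned}
$$

So $V_{r,s}(t)$ is stable, uniformly in $r$ and $s$.

The determinant $D=\det\{I-\lambda K''(t)B(t)\}$ is also stable. Indeed, by Lemma 2 and (2.7), the matrix $\lambda K''(t)B(t)$ is $O(a)$ and differs from its empirical version by $O(a\varepsilon_2)$.

Now integrate along the segment from $0$ to $t$, using (2.8). This gives the exact identities

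$$
\begin{aligned}
a&=g(K'(t))-g(K'(0))=\int_0^1b(st)^TK''(st)\,t\,ds=\lambda\int_0^1V_{s,s}(t)\,ds,\\
w^2&=2\{t^TK'(t)-K(t)\}=\int_0^12s\,t^TK''(st)\,t\,ds=\lambda^2\int_0^12s\,V_{1,s}(t)\,ds,
\end{aligned}
$$

and the same identities hold with hats. The last integral in each line is an average of uniformly stable quantities, so it is stable. It follows that $\lambda$ and $\hat\lambda$ are positive and that $a/\lambda$ and $w/\lambda$ are stable. Therefore so are

$$
\frac wa\qquad\text{and}\qquad\psi=\frac w\lambda\,\{D\,V_{1,1}(t)\}^{-1/2}.
$$

Consequently $w\sim\hat w\sim a$ and $\hat w-w=O(a^2\varepsilon_3)$, while $\log\psi=O(a)$ and $\log\hat\psi-\log\psi=O(a\varepsilon_3)$. Hence

$$
\frac{\log\hat\psi}{\hat w}-\frac{\log\psi}{w}=\frac{\log\hat\psi-\log\psi}{\hat w}-\frac{(\hat w-w)\log\psi}{w\hat w}=O(\varepsilon_3).
$$

So $w^*=O(a+n^{-1})$ and $\hat w^*-w^*=O((a^2+n^{-1})\varepsilon_3)$. With $v=1+\sqrt n\,a$, these bounds give

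$$
\sqrt n\,w^*=O(v),\qquad \sqrt n\,(\hat w^*-w^*)=O(v^2\varepsilon_3/\sqrt n). \tag{2.9}
$$

By the choice of $\gamma$ and by (2.4),

$$
\varepsilon_3/\sqrt n=n^{\gamma/2-1}+n^{3\gamma-3/2}=o(n^{-1+\delta}),\qquad v^3n^{-1+\delta}\le(1+\eta)^3. \tag{2.10}
$$

In particular, the second quantity in (2.9) tends to zero. The derivative of $-\log\{1-\Phi(y)\}$ is $\phi(y)/\{1-\Phi(y)\}$, which is $O(1+|y|)$ on the whole real line. The mean value theorem and (2.9) therefore give

$$
\log\frac{\hat Q(a)}{Q(a)}=O(v^3\varepsilon_3/\sqrt n)=o(v^3n^{-1+\delta}).
$$

The right side tends to zero by (2.10), so the same bound holds for $\hat Q(a)/Q(a)-1$. This proves (2.5). □

**REMARK.** The two upper bounds on $\alpha$ in (2.4) correspond to the two terms of $\varepsilon_3$, as (2.10) shows. When $\delta>1/2$ we may have $\gamma>1/3$, and then $\varepsilon_3\to\infty$. The proof covers this case because it uses only (2.6) and never requires $\hat K'''$ to be bounded.

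## 3. The saddlepoint equations

We solve (2.8) by the contraction argument behind the inverse function theorem, and then check that the solution gives the global minimum.

**PROOF OF LEMMA 2.** For $z=(t,\lambda)$ with $|z|\le\rho$, let

$$
F(z)=\begin{pmatrix}t-\lambda b(t)\\ g(K'(t))\end{pmatrix},\qquad\text{so that}\qquad F'(z)=\begin{pmatrix}I-\lambda B(t)K''(t)&-b(t)\\ b(t)^TK''(t)&0\end{pmatrix}.
$$

By (2.1), $F(0)=\hat F(0)=0$, and the fixed matrix $J=F'(0)$ has determinant $b(0)^T\Sigma\,b(0)=1$. On the ball $|z|\le\rho$ we have $F'=J+O(\rho)$ and, by (2.7), $\hat F'=F'+O(\varepsilon_2)$. Thus $J^{-1}F'$ and $J^{-1}\hat F'$ are within $1/2$ of the identity there.

The map $z\mapsto z-J^{-1}\{F(z)-(0,a)\}$ therefore has Lipschitz constant at most $1/2$, and it moves the origin by $O(a)=o(\rho)$. So it maps the ball into itself and has a unique fixed point. This point $z$ solves $F(z)=(0,a)$ and is $O(a)$. By the inverse function theorem it is differentiable in $a$. The same argument gives $\hat z$. Since $F(z)=\hat F(\hat z)$,

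$$
|\hat z-z|\le2\bigl|J^{-1}\{F(\hat z)-F(z)\}\bigr|=2\bigl|J^{-1}(F-\hat F)(\hat z)\bigr|=O(\varepsilon_2|\hat z|)=O(a\varepsilon_2).
$$

It remains to identify these solutions with the quantities of Section 2.1. We do so without hats. The argument uses only local bounds on $K''$ and $g''$, so it also applies with hats.

Put $x=K'(t)$. Then $g(x)=a$, and $\Lambda(x)=t^Tx-K(t)$ by the convexity of $K$. Let $y\ne x$ be any other point with $g(y)=a$, and let $A\ge2$ be a constant bounding $|K''|$ on the ball of radius $\rho$. Set

$$
r=|y-x|,\qquad \ell=\min\{r,\rho\},\qquad h=\frac{\ell}{Ar}(y-x).
$$

Then $|t+h|\le\rho$, so $K(t+h)\le K(t)+h^Tx+A|h|^2/2$. Using $t+h$ in the supremum defining $\Lambda(y)$, we get

$$
\Lambda(y)-\Lambda(x)\ge(t+h)^T(y-x)-\frac{A|h|^2}{2}\ge t^T(y-x)+\frac{\ell r}{2A}. \tag{3.1}
$$

If $r\le\rho$, then $g(y)=g(x)$ and Taylor's formula give $t^T(y-x)=\lambda g'(x)^T(y-x)=O(ar^2)$. If $r>\rho$, then $t^T(y-x)=O(ar)$. As $a=o(\rho)$, this term is $o(\ell r)$ in both cases, uniformly in $y$. So (3.1) gives $\Lambda(y)>\Lambda(x)$, and $x$ is the unique minimizer.

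Finally, differentiate $H(a)=t^Tx-K(t)$ and $g(x)=a$ with respect to $a$. This gives $H'(a)=t^Tx'(a)=\lambda g'(x)^Tx'(a)=\lambda$. □

## 4. Bounds for the empirical generating functions

**PROOF OF LEMMA 1.** Choose $0<\kappa<1$ with $\mathrm Ee^{2\kappa|X|}<\infty$. Fix $t$ with $|t|\le\rho$ and a partial derivative $\partial$ in $t$ of order $k\in\{1,2,3\}$. Put

$$
Y=\bigl(\partial e^{t^TX}\bigr)\,\mathbf 1\{|X|\le u\},\qquad s=\frac{\kappa u}{3n\varepsilon_k},
$$

and let $\bar Y$ be the corresponding sample mean. Because $\rho u=1$, we have $|Y|\le3|X|^k$ and $|Y|\le3u^{k-1}|X|$. The inequalities $n\varepsilon_k\ge u^k$ and $n\varepsilon_k^2\ge u$ then give

$$
s|Y|\le\kappa|X|,\qquad ns^2\le u. \tag{4.1}
$$

From $e^y\le1+y+y^2e^{|y|}$ and (4.1),

$$
\mathrm Ee^{\pm sY}\le\exp(\pm s\,\mathrm EY+Ms^2),\qquad M=9\,\mathrm E\bigl(|X|^{2k}e^{\kappa|X|}\bigr)<\infty.
$$

With $N=3(M+1)/\kappa$, Markov's inequality yields

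$$
\mathrm P\bigl(|\bar Y-\mathrm EY|>N\varepsilon_k\bigr)\le2\exp(-Nns\varepsilon_k+Mns^2)\le2e^{-u}. \tag{4.2}
$$

The bias due to truncation is negligible, since

$$
|\mathrm EY-\partial m(t)|\le e^{-\kappa u}\,\mathrm E\bigl(|X|^ke^{(\kappa+\rho)|X|}\bigr)=O(e^{-\kappa u})=O(\varepsilon_k). \tag{4.3}
$$

Take a set of $O(n^{3d})$ points in the ball $|t|\le\rho$ such that every point of the ball is within $n^{-3}$ of one of them. Let $E_n$ be the event that $\max_j|X_j|\le u$ and that $|\bar Y-\mathrm EY|\le N\varepsilon_k$ at each of these points, for every $\partial$ of order 1, 2 or 3. By (4.2) and Markov's inequality,

$$
1-\mathrm P(E_n)=O\bigl(ne^{-2\kappa u}+n^{3d}e^{-u}\bigr),
$$

which is at most $e^{-\kappa u}$ for large $n$.

On $E_n$ we have $\bar Y=\partial\hat m(t)$, so by (4.3) $\partial\hat m-\partial m=O(\varepsilon_k)$ at the chosen points. Throughout the ball, the gradient of $\partial\hat m$ is at most $3u^4\le3n^2$, and that of $\partial m$ is bounded. Passing to an arbitrary point of the ball thus costs only $O(1/n)=O(\varepsilon_k)$. Hence

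$$
\hat m^{(k)}(t)-m^{(k)}(t)=O(\varepsilon_k),\qquad |t|\le\rho,\quad k=1,2,3.
$$

Also $\hat m-m=O(\varepsilon_1)$ on the ball, because $\hat m(0)=m(0)$.

Now $K'=m'/m$, while $K''$ and $K'''-m'''/m$ are fixed smooth functions of $(m,m',m'')$ on the region $m>0$. The triple $(m,m',m'')$ is bounded, $m\to1$ uniformly on the ball, and the empirical triple differs from it by $O(\varepsilon_2)=o(1)$. So these three functions differ from their empirical versions by $O(\varepsilon_1)$, $O(\varepsilon_2)$ and $O(\varepsilon_2)$, respectively. Finally,

$$
\frac{\hat m'''}{\hat m}-\frac{m'''}{m}=\frac{\hat m'''-m'''}{\hat m}+m'''\Bigl(\frac1{\hat m}-\frac1m\Bigr)=O(\varepsilon_3),
$$

which completes the proof. □

**REMARK.** Bernstein's inequality, applied with the bound $|Y|\le3u^3$, would give $u^4/n$ in place of $u^3/n$ in $\varepsilon_3$. The full range of $\alpha$ comes from keeping one factor $|X|$ in (4.1) and absorbing it into the exponential moment.
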